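# Unique Equilibria That Least Squares Cannot Learn in a Version of Townsend's Model

Claude

*Autonomous unpublished manuscript*

> Marcet and Sargent conjectured that the differential equation associated with least-squares learning is globally stable in their version of Townsend's model. We show that it need not be even locally stable. For each order $n$ of the firms' vector autoregressions, we construct an open set of parameter values, depending on $n$, at which there is exactly one equilibrium and it is unstable. The examples have patient firms and a weak, highly persistent hidden demand shock. For one lag and symmetric industries, in a limit in which the cost shocks and a positively autocorrelated hidden shock vanish together, we find the exact bounds on adjustment costs that guarantee uniqueness and local stability.

## I. Introduction

This paper studies whether privately informed firms can learn the equilibrium of the version of Townsend's (1983) model formulated by Marcet and Sargent (1989a), henceforth MS. They reduced the local analysis of least-squares learning to a differential equation and found its rest point to be stable at five parameter settings. On the strength of further experiments, they conjectured in their footnote 10 that the equation is globally stable for this model. We know of no earlier proof or disproof.¹

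The conjecture is false. With the technology of their table 5 and different shock processes, the equilibrium is unique and unstable. With larger adjustment costs, there can be at least nine equilibria. No fixed number of lags restores stability for all parameter values. Multiplicity and instability under learning are known in other models.² Here they occur in the model that MS wrote down, in which firms are competitive and investment lowers the price of output.

Section II states two propositions. Section III describes a limiting model in which equilibria can be counted. Sections IV and V prove the propositions, and the Appendix proves three lemmas.

¹ Later work on Townsend's model has mainly concerned equilibria with richer forecasting rules (Sargent 1991; Kasa 2000; Pearlman and Sargent 2005; Chahrour and Jurado 2024). For stability results, see Marcet and Sargent (1989b) on investment with an observed state and Heinemann (2007) on the Grossman-Stiglitz model.

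² Hommes and Zhu (2014) and Branch, McGough, and Zhu (2022) obtain multiple equilibria from underparameterized forecasts. Bullard (1994) obtains learning cycles in a monetary model. Rondina and Walker (2013) exhibit full-information equilibria that cannot be learned from endogenous variables. The closest antecedent in spirit is the counterexample of Ljung, Söderström, and Gustavsson (1975) for an identification scheme whose regressors depend on its own estimates.

## II. The Model and Two Propositions

There are two industries, $j=1,2$. Prices and capital stocks satisfy

$$p_{jt}=-AfK_{jt}+u_{jt},\qquad u_{jt}=\theta_t+\epsilon_{jt},\qquad \theta_t=\rho\theta_{t-1}+v_t, \tag{1}$$

$$K_{j,t+1}=K_{jt}+\frac Nd\Big(f\sum_{l\ge1}b^lE^*_{jt}p_{j,t+l}-w_{jt}\Big). \tag{2}$$

The shocks $\epsilon_j,w_j,v$ are mutually orthogonal white noises with positive variances. The constants $A,f,N,d$ are positive, and $d$ measures adjustment costs. We take $0<\rho<1$ and $0<b\le1$. The tables of MS use $b=1$.

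Firms in industry $j$ observe $(K_{jt},u_{jt},p_{it})$, where $i$ is the other industry. They compute $E^*_{jt}$ from an $n$th-order vector autoregression in these variables, with coefficients $\beta_j$. MS set $n=1$.

Let $D_s$ be the set of $\beta=(\beta_1,\beta_2)$ for which (2) is well defined and the actual law of motion has all its eigenvalues inside the unit circle. For $\beta\in D_s$, let $S(\beta)$ be the population coefficients of the two autoregressions under that law. The conjecture concerns

$$\frac{d\beta}{dt}=S(\beta)-\beta. \tag{3}$$

DEFINITION. An *equilibrium* is a fixed point $\beta_f\in D_s$ of $S$. It is *stable* if every eigenvalue of $\mathcal M=DS(\beta_f)-I$ has negative real part, and *unstable* if some eigenvalue has positive real part.

Put

$$\kappa=\frac{ANf^2}{d},\quad s=\operatorname{var}\theta_t,\quad \tau_j=\frac1{\operatorname{sd}\epsilon_{jt}},\quad \sigma_j=\frac{ANf}{d}\operatorname{sd}w_{jt},\quad \chi_j=\frac{s}{\sigma_j}.$$

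The *symmetric family* has $n=1$, $\tau_1=\tau_2=1$, and $\sigma_1=\sigma_2=s/\chi$ for some $\chi>0$. A property holds *for weak signals* at $(b,\kappa,\rho,\chi)$ if it holds for all sufficiently small $s>0$.

PROPOSITION 1. Consider the symmetric family.

i) If $\kappa\ge1$, then at every $(b,\rho,\chi)$ there is, for weak signals, exactly one equilibrium, and it is stable.

ii) If $\sqrt2-1\le\kappa<1$, then at every $(b,\rho,\chi)$ there is, for weak signals, exactly one equilibrium. For each $b$ close enough to one, there are $(\rho,\chi)$ at which, for weak signals, $\mathcal M$ has four eigenvalues with positive real part.

iii) For each $\kappa$ as in ii, the family contains economies with a unique equilibrium in which (3) has a nonconstant periodic solution.

iv) If $\kappa<\sqrt2-1$, then for each $b$ close enough to one, there are $(\rho,\chi)$ at which, for weak signals, there are at least nine equilibria, some of them unstable.

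PROPOSITION 2. For every $n\ge1$, there is a nonempty open set of parameter values, with $b<1$ and variances that differ across industries, at which there is exactly one equilibrium and it is unstable.

Thus both thresholds in proposition 1 are exact for weak signals. Tables 1–4 of MS have $\kappa=1$, and their table 5 has $\kappa=1/2$.

The consequence for least squares follows from parts iii and iv of proposition 1 of MS. These state that, under their assumptions 1–5, recursive least squares converges to an unstable equilibrium with probability zero. The assumptions require a unique equilibrium, a law of motion that is smooth in $\beta$, nonsingular regressor moments, admissible gains such as $1/t$, and stationary, serially independent shocks with all moments. They hold in the unstable examples of propositions 1(ii) and 2 when the gain is $1/t$ and the shocks are Gaussian.³ In those economies, least squares reaches the only equilibrium with probability zero.

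³ Nonconvergence theorems of this kind (Ljung 1977) rely on noise acting in the unstable directions. The end of the Appendix checks this.

## III. Decision Rules and Weak Signals

Rescaling the regressors changes the coordinates of (3) linearly. We may therefore work with

$$k_{jt}=\frac{AfK_{jt}}{\sigma_j},\qquad U_{jt}=\tau_j\theta_t+e_{jt},\qquad P_{jt}=U_{jt}-\tau_j\sigma_jk_{jt},$$

where $e_j=\tau_j\epsilon_j$. Let $X_{jt}$ stack $(k_j,U_j,P_i)$ at dates $t,\dots,t-n+1$. Equation (2) becomes

$$k_{j,t+1}=k_{jt}+q_{jt}+\eta_{j,t+1},\qquad q_{jt}=r_j'X_{jt}, \tag{4}$$

where $\eta_{j,t+1}=-w_{jt}/\operatorname{sd}w_{jt}$ and $r_j$ depends on $\beta_j$. Call the rule $r=(r_1,r_2)$ *admissible* if the resulting system has all its eigenvalues inside the unit circle.

Under an admissible rule, each linear combination of regressors has a unique representation

$$x_t=\psi_1(L)U_{1t}+\psi_2(L)U_{2t}+(\text{terms in }\eta).$$

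Define $\Theta(x)=\tau_1\psi_1(\rho)+\tau_2\psi_2(\rho)$, so that $Ex_t\theta_t=s\Theta(x)$. Put

$$G_j(r)=b\kappa\rho\chi_j\Theta(X_j)+E\,X_{jt}(bq_{j,t+1}-q_{jt}-b\kappa k_{j,t+1}), \tag{5}$$

$$C_j(r)=E\,X_{jt}(X_{jt}-bX_{j,t+1})'.$$

A *solution* is an admissible zero of $G=(G_1,G_2)$. At a solution, let $J=\operatorname{diag}(C_1,C_2)^{-1}DG$. The solution is *regular* if $J$ is nonsingular.

Equations (4) and (5) and the definitions of $U_j$ and $P_j$ make sense when $s,\sigma_j,\tau_j,\chi_j$ are arbitrary nonnegative numbers. Call this enlarged parameter set $\mathcal P$. Economies are its points with $s,\sigma_j,\tau_j>0$ and $\chi_j=s/\sigma_j$.

LEMMA 1. At every point of $\mathcal P$ and every admissible rule, $\det EX_{jt}X_{jt}'\ge1$ and $C_j$ is nonsingular. In an economy, equilibria correspond one to one with solutions. The eigenvalues of $\mathcal M$ are those of $J$, together with $12n$ eigenvalues equal to $-1$.

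Let $\lambda\in(0,1)$ solve $b\kappa\lambda=(1-\lambda)(1-b\lambda)$, and put $x_{jt}=q_{jt}+(1-\lambda)k_{jt}$. Since $k_{j,t+1}=\lambda k_{jt}+x_{jt}+\eta_{j,t+1}$, equation (5) is equivalent to

$$G_j=b\kappa\rho\chi_j\Theta(X_j)-\lambda^{-1}E\,X_{jt}(x_{jt}-b\lambda x_{j,t+1}). \tag{6}$$

We write $\|\cdot\|$ for a standard deviation.

LEMMA 2. If $|\Theta(x_j)|\le\ell\|x_j\|$ at a solution, where $\ell\ge0$, then

$$\|x_j\|\le(1-\lambda)\chi_j\ell,\qquad \|k_j\|\le\chi_j\ell+(1-\lambda^2)^{-1/2}.$$

One may always take $\ell^2=(\tau_1^2+\tau_2^2)/(1-\rho^2)$.

LEMMA 3. Suppose that all solutions at a point of $\mathcal P$ are regular. Then their number is finite and is the same at all nearby points of $\mathcal P$. Each solution and its matrix $J$ vary smoothly with the parameters.

Lemma 3 allows us to count all the equilibria of an economy with small $s$ by working at $s=0$.

## IV. Symmetric Industries with One Lag

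We prove proposition 1. Set $s=\sigma_1=\sigma_2=0$ and $\chi_1=\chi_2=\chi$. The equations of the two industries are then separate and identical, and we drop $j$.

The regressors are $k_t,e_{1t},e_{2t}$. Write

$$k_{t+1}=gk_t+h\frac{e_{1t}+e_{2t}}{\sqrt2}+h_-\frac{e_{1t}-e_{2t}}{\sqrt2}+\eta_{t+1},\qquad |g|<1,$$

and define

$$c=\sqrt2\,b\kappa\rho\chi,\quad W=1+b\kappa+b(1-g),\quad Q=gW-1,\quad V=\frac{1+h^2+h_-^2}{1-g^2}.$$

Note that $W>1$ and $Q=(g-\lambda)(1-b\lambda g)/\lambda$. In these coordinates,

$$G=\begin{pmatrix}\dfrac{c\rho h}{1-\rho g}-QV\\ c-Wh\\ -Wh_-\end{pmatrix},\qquad 
C=\begin{pmatrix}(1-bg)V&0&0\\-bh&1&0\\-bh_-&0&1\end{pmatrix}.$$

A solution has $h_-=0$, $h=c/W$, and $\varphi(g)=0$, where

$$\varphi(g)=\frac{c^2\rho}{W(1-\rho g)}-\frac{Q(1+c^2/W^2)}{1-g^2}.$$

This function is positive on $(-1,\lambda]$ and tends to $-\infty$ as $g\to1$. Zeros therefore exist, and all lie in $(\lambda,1)$. The equation $\varphi=0$ can be written

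$$\pi\equiv\frac{h^2}{1+h^2}=\frac{Q(1-\rho g)}{\rho W(1-g^2)}. \tag{7}$$

Conversely, any $g\in(\lambda,1)$ and $\rho$ that make the right side less than one determine a $\chi>0$ for which $g$ is a zero.

Define

$$\Lambda=\frac{Q'(g)}{Q}+\frac{2g}{1-g^2}-\frac{\rho}{1-\rho g},\qquad \mu=b(1-2\pi).$$

At a solution, the direction $h_-$ splits off with eigenvalue $-W$. The derivative of the first two entries of $G$ with respect to $(g,h)$ is

$$\begin{pmatrix}-QV\Lambda& QV(1-2\pi)/h\\ bh&-W\end{pmatrix}.$$

The corresponding $2\times2$ block $J_0$ of $J$ thus satisfies

$$\operatorname{tr}J_0=\frac{Q(\mu-\Lambda)}{1-bg}-W,\qquad \det J_0=\frac{Q(W\Lambda-\mu)}{1-bg}. \tag{8}$$

Also $\varphi'(g)=-QV(W\Lambda-\mu)/W$. If $W\Lambda>\mu$ at every zero, then $\varphi$ crosses zero only downward, and the solution is unique and regular.

Hold $g$ fixed and determine $\pi$ by (7). Then $\partial\Lambda/\partial\rho<0$ and $\partial\mu/\partial\rho>0$. Evaluating at $\rho=1$ and using $gQ'-Q=1-bg^2$ gives

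$$\Lambda>\Lambda_1\equiv\frac1{g(1+g)}+\frac{1-bg^2}{gQ}>\frac{2-g}{1+g},\qquad 
\mu<\mu_1\equiv\frac{b(1-g+2/W)}{1+g}. \tag{9}$$

*Statement i.* If $\kappa\ge1$, then $W\ge1+b\ge2b$. By (9), $\mu<\Lambda<W\Lambda$. The solution is unique, and $J_0$ has negative trace and positive determinant. Lemmas 1 and 3 give the statement.

*Statement ii.* Here
$$(1+b\kappa)^2-b(1+\kappa)^2=(1-b)(1-b\kappa^2)\ge0,$$
so $W^2\ge b(1+\kappa)^2\ge2b$. By (9),

$$(1+g)W\Lambda>W+W(1-g)\ge\frac{2b}{W}+b(1-g)>(1+g)\mu.$$

The solution is again unique and regular.

Now set $b=1$, let $\rho\to1$, and then let $g\to1$. For any $\kappa>0$,

$$\Lambda\to\frac12,\quad \mu\to\frac1{1+\kappa},\quad W\to1+\kappa,\quad \pi\to\frac{\kappa}{2(1+\kappa)},\quad \frac{Q}{1-g}\to\infty. \tag{10}$$

When $\kappa<1$, we can therefore fix $g,\rho<1$ with $\pi<1/2$ and $\operatorname{tr}J_0>0$. These inequalities persist for $b$ near one. Choose $\chi$ by (7). Since $\det J_0>0$, each industry contributes two eigenvalues with positive real part. Lemmas 1 and 3 apply.

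*Statement iii.* Start from the preceding example and lower $\rho$, adjusting $\chi$ to keep $g$ fixed. By (7), $\pi$ eventually reaches $1/2$. There $\mu=0$ and the trace is negative. The trace has a positive derivative in $\rho$, and the determinant stays positive. Hence a pair of nonreal eigenvalues crosses the imaginary axis with nonzero speed.

By lemma 3, the crossing persists for small $s>0$. Near it the equilibrium is unique and therefore symmetric. Restrict (3) to its invariant subspace $\beta_1=\beta_2$. There the pair is simple, and the other eigenvalues are $-1$ or close to $-W$. The Hopf theorem states that such a crossing, with no other eigenvalue on the axis, produces nonconstant periodic orbits at parameter values at or near the crossing (Marsden and McCracken 1976).

*Statement iv.* If $(1+\kappa)^2<2$, then (10) supplies, for $b$ near one, a zero with $W\Lambda<\mu$. There $\det J_0<0$ and $\varphi'>0$. The signs of $\varphi$ at the ends of $(\lambda,1)$ force at least two more zeros.

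The zeros solve

$$\frac1{c^2}=\frac{\rho(1-g^2)}{(1-\rho g)WQ}-\frac1{W^2}.$$

The right side is a nonconstant rational function, so it has finitely many critical values. A small change in $\chi$ makes every zero simple and preserves the upward crossing. Choosing one zero for each industry gives at least nine solutions, all regular. Those that use the upward crossing have a positive eigenvalue. Lemmas 1 and 3 complete the proof. ∎

For a numerical instance, take $N=A=f=b=1$ and $d=2$, as in table 5 of MS. Set $\rho=1-10^{-6}$ and $g=.99$. Then $W=1.51$, $Q=.4949$, $\Lambda\approx.5582$, $\mu\approx.6706$, and (7) gives $\chi\approx.9483$. Let $\operatorname{sd}w_{jt}=2s/\chi$. For small $s$ the equilibrium is unique, and as $s\to0$ the eigenvalues of $\mathcal M$ have the following limits.

| Limit | Multiplicity |
|---|---|
| $\approx 2.03+2.10i$ | 2 |
| $\approx 2.03-2.10i$ | 2 |
| $-1.51$ | 2 |
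| $-1$ | 12 |

Informally, capital serves the firms as a record of past demand signals. If they overrate it as a predictor of demand, they expect new capital to depress prices less, and they respond more strongly to current signals. That response makes capital a better predictor of demand. The term $\mu$ in (8) measures this feedback.

## V. An Arbitrary Number of Lags

We prove proposition 2. Industry 1 will have a very noisy demand signal of its own, so that it must learn about $\theta$ from the price in industry 2. Cost shocks in industry 2 add persistent noise to that price.

Fix $R,\chi>0$, to be chosen below. For small $\delta>0$, consider the point of $\mathcal P$ with

$$b=1,\quad \lambda=1-\delta,\quad\kappa=\delta^2/\lambda,\quad \rho=1-\delta R,\quad s=0,$$

$$\tau_1=\sigma_1=0,\quad \chi_1=\frac{\lambda\chi}{\rho\delta},\qquad \tau_2=1,\quad\sigma_2=\sqrt2,\quad\chi_2=0. \tag{11}$$

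*Step 1: Industry 2.* Lemma 2 forces $x_2=0$, which determines $r_2$. By (6), the derivative of $G_2$ with respect to $r_1$ vanishes there. Its derivative with respect to $r_2$ is $-\lambda^{-1}EX_{2t}(X_{2t}-\lambda X_{2,t+1})'$, whose symmetric part is negative definite. Thus $J$ is block triangular, with a nonsingular block for industry 2.

It remains to study industry 1, whose subscript we drop. Its signals are $U_t=e_{1t}$ and $P_t=e_{2t}+\zeta_t$, where $\zeta_t=-\sqrt2k_{2t}$ is a first-order autoregression with root $\lambda$ and innovation variance two.

Write $r=\delta\omega$. Let $\omega^k_i,\omega^U_i,\omega^P_i$ be the entries of $\omega$ at lag $i=0,\dots,n-1$, and put

$$Y=-\sum_i\omega_i^k,\qquad H=\sum_i\omega_i^P.$$

Equation (5) reads

$$G=\delta\chi\Theta(X)-Cr-\kappa EX_tk_{t+1}. \tag{12}$$

*Step 2: For small $\delta$, all solutions $\omega$ lie in one compact subset of $\{Y>0\}$.* Any combination of the regressors has the form $x_t=\psi(L)P_t+(\text{terms in }e_1,\eta_1)$, and $\Theta(x)=\psi(\rho)$. Applying the Cauchy-Schwarz inequality to its response to $\eta_2$ gives

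$$\|x\|^2\ge\frac{2(1-\rho^2)}{(1-\lambda\rho)^2}\,\Theta(x)^2.$$

Lemma 2 therefore applies with $\ell=O(\delta^{1/2})$. At every solution,

$$\|k\|=O(\delta^{-1/2}),\qquad \|q\|=O(\delta^{1/2}),\qquad \Theta(q)=O(\delta).$$

The equation $r'G=0$ now yields

$$\tfrac12\|q_{t+1}-q_t\|^2=\delta\chi\Theta(q)-\kappa Eq_tk_{t+1}=O(\delta^2).$$

So the responses of $q$ to $(\eta_1,e_1,e_2)$ at lags $0,\dots,n-1$ are $O(\delta)$. The response matrix of $(k,U,P)$ to these shocks is the identity at lag zero. By (4), it is bounded at the other lags in this range. Solving successively for the coefficients of $q$ gives $r=O(\delta)$, so $\omega$ is bounded.

The autoregressive polynomial of $k$ is
$$a(z)=1-z-\delta z\sum_i\omega_i^kz^i.$$
Admissibility implies $a(1)=\delta Y>0$. For some constant $c_0$, we have $|a(e^{it})|\le\delta Y+c_0|t|$. Integrating $|a|^{-2}$ shows that $\|k\|^2$ is at least a constant times $1/(\delta Y)$. Hence $Y$ is bounded away from zero.

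*Step 3: Passage to the limit.* Let $\omega$ range over a compact subset of $\{Y>0\}$. For small $\delta$ the rule is admissible, because one reciprocal root of $a$ is $1-\delta Y+O(\delta^2)$ and the others tend to zero. By (12), the solutions are the fixed points of

$$F_\delta(\omega)=C^{-1}\big[\chi\Theta(X)-(\delta/\lambda)EX_tk_{t+1}\big].$$

At a fixed point, $DF_\delta-I$ is industry 1's block of $J$. We show that $F_\delta$ extends smoothly to $\delta=0$.

Let $y_t=(k_t,\zeta_t)'$. Let $\xi_t$ stack the last $n-1$ values of $\Delta y$ and the last $n$ values of $(e_1,e_2)$. Then

$$y_{t+1}=y_t+\delta(\mathcal Ay_t+\mathcal B_0\xi_t)+\text{shocks},$$
$$\xi_{t+1}=\mathcal N\xi_t+\delta(\mathcal B_1y_t+\mathcal B_2\xi_t)+\text{shocks}.$$

Here $\mathcal N$ is nilpotent and the $\mathcal B_l$ are affine in $\omega$. The drift matrix and shock covariance of $y$ are

$$\mathcal A=\begin{pmatrix}-Y&H\\0&-1\end{pmatrix},\qquad \Omega=\begin{pmatrix}1&0\\0&2\end{pmatrix}.$$

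The stationarity equations for $\Sigma=\delta Ey_ty_t'$, $\Sigma_1=Ey_t\xi_t'$, and $\Sigma_2=E\xi_t\xi_t'$ are linear, with coefficients polynomial in $(\delta,\omega)$. At $\delta=0$ they are

$$\mathcal A\Sigma+\Sigma\mathcal A'+\Omega=0,\qquad \Sigma_1=\Sigma_1\mathcal N'+\Sigma\mathcal B_1'+\text{constant},\qquad \Sigma_2=\mathcal N\Sigma_2\mathcal N'+\text{constant}.$$

This system is nonsingular, since $\mathcal A$ has negative eigenvalues and $\mathcal N$ is nilpotent. Its solution is therefore smooth at $\delta=0$. The vector $X_t$ is linear in $(y_t,\xi_t)$, and $\Delta X_{t+1}$ is linear in $(\delta y_t,\xi_t)$ and new shocks. So $C=-EX_t\Delta X_{t+1}'$ and $\delta EX_tk_{t+1}$ are smooth there as well.

At $\delta=0$, with $m=H/(1+Y)$ and $V=(\tfrac12+Hm)/Y$,

$$\Sigma=\begin{pmatrix}V&m\\m&1\end{pmatrix},\qquad \Sigma\mathcal A'=\begin{pmatrix}-\tfrac12&-m\\m&-1\end{pmatrix}.$$

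For $0\le i,l<n$, the law of motion of $y$ gives

$$Ey_{t-i}\Delta y_{t+1-l}'\to\Sigma\mathcal A'+\Omega\,\mathbf 1\{l>i\}.$$

Covariances between $y$ and $(e_1,e_2)$ at bounded lags tend to zero. Finally, $\Theta(U_{t-i})=0$, $\Theta(P_{t-i})=\rho^i$, and

$$\Theta(k_{t-i})=\frac{\rho^{i+1}\sum_l\omega_l^P\rho^l}{R-\rho\sum_l\omega_l^k\rho^l}\to\frac H{Y+R}.$$

These expressions are also smooth at $\delta=0$.

The limiting equations for $\tilde\omega=F_0(\omega)$ are therefore, for $0\le i<n$,

$$\begin{aligned}
\tfrac12\tilde Y-m\tilde H+\sum_{l>i}\tilde\omega^k_l&=V-\frac{\chi H}{Y+R},\\
\tilde\omega^U_i-\tilde\omega^U_{i+1}&=0,\\
m\tilde Y+\tilde H+\tilde\omega^P_i-\tilde\omega^P_{i+1}-2\sum_{l>i}\tilde\omega^P_l&=\chi-m,
\end{aligned}$$

where coefficients at lag $n$ are zero.

The first two lines give $\tilde\omega_l^k=0$ for $l\ge1$ and $\tilde\omega^U=0$. For the third, define

$$\gamma_n=0,\qquad \gamma_i=1+\gamma_{i+1}+2\sum_{l>i}\gamma_l,\qquad \nu=\Big(\sum_{i<n}\gamma_i\Big)^{-1}>0.$$

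That line says $\tilde\omega_i^P=(\chi-m-m\tilde Y-\tilde H)\gamma_i$. Summing over $i$ leaves

$$\begin{pmatrix}\tfrac12&-m\\m&1+\nu\end{pmatrix}\begin{pmatrix}\tilde Y\\\tilde H\end{pmatrix}=\begin{pmatrix}V-\chi H/(Y+R)\\\chi-m\end{pmatrix}. \tag{13}$$

The determinant $\Delta_0=(1+\nu)/2+m^2$ is positive. So the limit of $C$ is nonsingular, and $F_\delta$ extends smoothly as claimed.

The map $F_0$ depends on $\omega$ only through $(Y,H)$. Its fixed points correspond one to one with those of the planar map (13), and the two derivatives have the same nonzero eigenvalues. The lag length enters (13) only through $\nu$.

*Step 4: The planar map.* A fixed point of (13) satisfies $(2+\nu)H=\chi$ and

$$\Phi(Y,H)\equiv\frac{Y^2-1}{2}-H^2+\frac{\chi HY}{Y+R}=0.$$

For this $H$, the function $\Phi$ is negative at $Y=0$ and increases strictly to infinity. There is exactly one fixed point with $Y>0$. At that point, the derivative of the planar map minus the identity is

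$$J_0=\frac1{\Delta_0}\begin{pmatrix}1+\nu&m\\-m&\tfrac12\end{pmatrix}\begin{pmatrix}-\Phi_Y/Y&-\Phi_H/Y\\0&-(2+\nu)\end{pmatrix}.$$

Hence $\det J_0=(2+\nu)\Phi_Y/(Y\Delta_0)>0$, and

$$\Delta_0\operatorname{tr}J_0=\frac{m\Phi_H}{Y}-(1+\nu)\frac{\Phi_Y}{Y}-\frac{2+\nu}2. \tag{14}$$

We now choose $R$ and $\chi$. Given a small $Y>0$, set

$$R=Y^4,\qquad H=\left[\frac{(1-Y^2)/2}{(2+\nu)/(1+Y^3)-1}\right]^{1/2},\qquad\chi=(2+\nu)H.$$

Then $(Y,H)$ is the fixed point. As $Y\to0$,

$$\frac{\Phi_Y}Y=1+\frac{\chi HY}{(1+Y^3)^2}\to1,\qquad m\Phi_H=\frac{H^2}{1+Y}\Big(\frac{2+\nu}{1+Y^3}-2\Big)\to\frac{\nu}{2(1+\nu)}>0.$$

So (14) is positive for small $Y$, and both eigenvalues of $J_0$ have positive real part. Fix such $R$ and $\chi$.

*Step 5: Return to an economy.* Steps 1–4 and the implicit function theorem show that, for small $\delta>0$, the point (11) has exactly one solution. It is regular, and $J$ has at least two eigenvalues with positive real part.

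Fix such a $\delta$. By lemma 3, the same conclusions hold on a neighborhood in $\mathcal P$. This neighborhood contains economies: take $s>0$ small and set
$$b=1-s,\qquad \tau_1=s,\qquad \sigma_1=s/\chi_1,\qquad \chi_2=s/\sqrt2.$$
It also contains all economies sufficiently close to one of these. Lemma 1 completes the proof. ∎

## VI. Extensions

The examples lie far from the parameter values that MS examined and do not conflict with their tables. They show that solving (3) numerically cannot be relied on to find an equilibrium of this model, even a unique one.

Three questions remain. We have not determined how small $s$ must be, or whether instability occurs with moderately persistent shocks. We have not shown that the periodic orbits attract. And because the economy in proposition 2 depends on $n$, it remains possible that sufficiently long autoregressions stabilize any given economy.

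## Appendix

*Proof of lemma 1.* The innovation in $(k_j,U_j,P_i)$, given the whole past, is $(\eta_j,e_j,e_i)$ plus an orthogonal term. Its covariance is at least the identity. Successive projection then gives $\det M_j\ge1$, where $M_j=EX_{jt}X_{jt}'$.

Let $B_j=(EX_{j,t+1}X_{jt}')M_j^{-1}$ be the companion matrix of the fitted autoregression. A left eigenvector with eigenvalue $z$ defines a nonzero, possibly complex, process $x_t$ such that the projection of $x_{t+1}$ on $X_{jt}$ is $zx_t$. Stationarity gives $|z|\le1$. Equality would imply $x_{t+1}=zx_t$, which is impossible because autocovariances tend to zero. Thus the forecast sum in (2) converges, and $C_j=M_j(I-bB_j')$ is nonsingular.

Write $S=\Pi\circ\Gamma$, where $\Gamma$ maps beliefs into rules and $\Pi$ maps admissible rules into fitted autoregressions. Let $F=\Gamma\circ\Pi$, and write $p_{jt}=c_j'X_{jt}$. By (2),

$$F_j(r)'=(\kappa/\sigma_j)\,c_j'\,bB_j(I-bB_j)^{-1}.$$

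Equivalently, $C_jF_j(r)=(b\kappa/\sigma_j)EX_{jt}p_{j,t+1}$.⁴ Since $EX_{jt}u_{j,t+1}=\rho s\Theta(X_j)$, we obtain

$$C_j\,[F_j(r)-r_j]=E\,X_{jt}\Big(\frac{b\kappa}{\sigma_j}p_{j,t+1}+bq_{j,t+1}-q_{jt}\Big)=G_j(r). \tag{A1}$$

So the solutions are the fixed points of $F$, and $J=DF-I$ there. The maps $\Gamma$ and $\Pi$ are inverse bijections between the fixed points of $S$ and those of $F$. The products $D\Pi\,D\Gamma$ and $D\Gamma\,D\Pi$, of orders $18n$ and $6n$, have the same nonzero eigenvalues with the same multiplicities. ∎

⁴ This is the population form of the least-squares temporal-difference equation of Bradtke and Barto (1996). The inequality in the next proof is the one used for such equations by Tsitsiklis and Van Roy (1997).

*Proof of lemma 2.* The variable $x_{jt}$ is a combination of the regressors. At a solution, (6) therefore gives

$$(1-b\lambda)\|x_j\|^2\le Ex_{jt}(x_{jt}-b\lambda x_{j,t+1})=\lambda b\kappa\rho\chi_j\Theta(x_j).$$

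The definition of $\lambda$ yields the first bound. The second follows from $k_{j,t+1}=\lambda k_{jt}+x_{jt}+\eta_{j,t+1}$. The sum of the squared coefficients of $\psi_1$ and $\psi_2$ is at most $\|x_j\|^2$, because they are the responses to $e_1$ and $e_2$. The Cauchy-Schwarz inequality gives the stated $\ell$. ∎

*Proof of lemma 3.* Take parameters converging in $\mathcal P$, and a solution for each. Lemma 2 bounds $\|k_j\|$ and $\|q_j\|$, and hence $M_j$. Since $\det M_j\ge1$, the inverses $M_j^{-1}$ are bounded too. Because $\|q_j\|^2=r_j'M_jr_j$, the rules are bounded. Pass to a convergent subsequence.

The limit is admissible. To see this, write the two equations (4) as
$$a(L)k_t=\eta_t+(\text{lags of }U),$$
where $a$ is a $2\times2$ matrix polynomial with $a(0)=I$. The Taylor coefficients of $a(z)^{-1}$ are the responses of $k$ to $\eta$, so their sum of squares is at most $\|k_1\|^2+\|k_2\|^2$. By Fatou's lemma, they remain square summable in the limit. A rational function with square-summable Taylor coefficients has no pole in the closed unit disk. Hence the limiting $\det a$ has no zero there, which is admissibility.

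Near an admissible rule, $G$ and $C_j$ are rational functions of the rule and the parameters, with nonvanishing denominators. Their formulas extend smoothly across the boundary of $\mathcal P$. So the limit is a solution.

In particular, the solution set at the given point is compact, and regularity makes it finite. The implicit function theorem continues each solution uniquely and smoothly. The subsequence argument excludes any other solutions at nearby parameters. ∎

*Noise in the unstable directions.* Every left eigenvector of $\mathcal M$ with eigenvalue other than $-1$ factors through $D\Gamma$. It therefore suffices to consider the noise in $r$. At an equilibrium, a least-squares update moves $r_j$, to first order, in the direction $C_j^{-1}X_{jt}D_{j,t+1}$, where $D_{j,t+1}$ is the term in parentheses in (A1).

With Gaussian shocks, these two vectors have a nonsingular joint covariance whenever the innovations in $D_1$ and $D_2$ are linearly independent. In our unstable examples, the loadings of these innovations on $(e_1,e_2)$ form the matrix $b\kappa\operatorname{diag}(1/(\sigma_j\tau_j))$ plus $b$ times coefficients of the rules. Those coefficients stay bounded as $s\to0$, and in Section V the ones for industry 2 tend to zero. In both constructions the determinant tends to infinity, so the condition holds for small $s$ and at nearby parameter values.
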